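# On the Number of Non-stationary Factors That Can Be Selected with Cross-Section Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditzen and Stauskas (2025) show that an information criterion (IC) consistently selects cross-section averages (CAs) when the number of mildly integrated factors is fixed. We determine how many such factors this result can accommodate. Independent persistent factors explain one another spuriously, and we obtain the unexplained share in closed form. In a Gaussian design with a common autoregressive root and $o(\min(N,T))$ candidate CAs, this gives a sharp threshold between consistency and failure for every admissible penalty. For example, take $N=T$, unit-variance factors with root $1-gT^{-\tau}$ and $0<\tau<1$, twice as many CAs as factors, and the Bai–Ng penalty. The number of selected CAs then stops at an explicit multiple of $T^{1-\tau/2}/\sqrt{\ln T}$, however large the true number $m=o(T/\ln T)$ is. Failure beyond this order also occurs with non-Gaussian factors and general well-conditioned loadings. Finally, for Gaussian factors and independent Gaussian errors with known laws, we bound the number of factors that any method can count. The bound is sharp when few CAs are redundant, and for $N=T$ it is asymptotic to $T$ at every $\tau<1$.

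MSC classification: 62H25, 91B84

## 1 Introduction

Suppose that $N$ units each report $k$ variables over $T$ periods, with

$$X_i=F\Gamma_i+V_i,\qquad i=1,\dots,N. \tag{1.1}$$

Here $F=[f_1,\dots,f_T]'$ is a $T\times m$ matrix of latent factors, $\Gamma_i$ is an $m\times k$ loading matrix, and $V_i$ is idiosyncratic. The Common Correlated Effects approach of Pesaran (2006) replaces $F$ by the CAs $\bar X=N^{-1}\sum_iX_i$. Too few CAs leave factors uncontrolled, while redundant ones complicate the asymptotic bias (see Karabiyik et al., 2017). Margaritella and Westerlund (2023) and De Vos and Stauskas (2024) (DVS) therefore choose a subset with criteria modelled on Bai and Ng (2002).

Ditzen and Stauskas (2025) (DS) extend the consistency of this choice to the mildly integrated factors of Magdalinos and Phillips (2009), whose roots are $1-gT^{-\tau}$. In their theory, omitting a needed CA raises IC by a multiple of $\tau\ln T$. Yet their simulations with four factors show severe underselection when $\tau$ is large. This raises the question of how far the theorem reaches.

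We answer it by letting $m$ grow. A mildly integrated series contains only about $T^{1-\tau}$ effectively independent observations. Once $m$ is comparable to this number, the included CAs reproduce much of an omitted factor, even if the factors are independent. We prove three results.

1. Under a moment bound on the increments of the factors and well-conditioned loadings, there is a ceiling on the number of CAs that the criterion of DVS selects (Theorem 1).
2. In a Gaussian version of the simulation design of DS, we find the exact consistency threshold. When the penalty per CA vanishes, we also find the limiting number of CAs selected beyond it (Theorem 2).
3. In the Gaussian model with known laws, we give a lower bound for all estimators of $m$. We attain it when the redundant CAs are few (Theorem 3).

Related results on selection under persistence keep $m$ fixed and use principal components (see Bai, 2004, and Ammon et al., 2026). Li et al. (2017) let $m$ grow, also for principal components. We know of no earlier analysis of the selection of CAs with many persistent factors.

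The mechanism has precedents. Phillips (1998) shows that sufficiently many independent stochastic trends fit another one arbitrarily well. Onatski and Wang (2021) show that independent integrated series appear to share a few factors, and Wijler (2022) bounds restricted eigenvalues of unit-root designs. The fixed-point equation behind our Proposition 1 is standard in random matrix theory (see Silverstein, 1995, and, for projection residuals, Dereziński et al., 2020). Theorem 3 draws on the analysis of spiked covariance models by Onatski et al. (2013) and Perry et al. (2018), and on the idea of weighted principal components in Hong et al. (2023).

## 2 Econometric Setup

For $M\subseteq\{1,\dots,k\}$, let $\bar X_M$ collect the corresponding CAs, and let $R_M$ project onto the orthogonal complement of their span. The criterion of DVS is

$$\mathrm{IC}(M)=\ln\det\bar Q_M+|M|\,kp,\qquad \bar Q_M=\frac1{NT}\sum_{i=1}^NX_i'R_MX_i, \tag{2.1}$$

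where $p=p_{N,T}$ is a deterministic penalty. We let $\widehat M$ be any minimizer over all subsets. The leading penalty is $p_1=\frac{N+T}{NT}\ln\frac{NT}{N+T}$.

Limits are taken as $(N,T)\to\infty$, and $m,k$ may depend on $(N,T)$. We write $\delta=1/\min(N,T)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c,C$ denote positive constants, and "w.p.a.1" means with probability approaching one. Loadings are deterministic.

**Assumption 1.** $1\le m\le k$, $k\delta\to0$ and $p/\delta\to\infty$.

**Assumption 2.** The vectors $([V_1]_{tj},\dots,[V_N]_{tj})'$ are independent $N(0,\Omega)$ over $(t,j)$ and independent of $F$. Also, $\operatorname{tr}\Omega=N$ and $\|\Omega\|\le C$.

**Assumption 3.** $\|N^{-1}\sum_i\Gamma_i\Gamma_i'\|\le C$ and $\bar\Gamma\bar\Gamma'\succeq cI_m$. For some $s^2=s_T^2>0$, we have $E\|f_t-f_u\|^2\le ms^2|t-u|$ for all $t,u$.

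**Assumption 4.** The columns of $F$ are independent $N(0,\Sigma)$, where $\Sigma_{tu}=\sigma^2\rho^{|t-u|}$ and $\rho=1-gT^{-\tau}$. Here $g\in(0,2)$ and $\tau\in[0,1)$ are fixed, and $\sigma^2=\sigma_T^2\ge1$.

**Assumption 5.** $\Gamma_i=\psi_i[I_m,0]$, where $N^{-1}\sum_i\psi_i=1$ and $\omega:=N^{-1}\sum_i\psi_i^2\le C$.

Assumption 1 covers every penalty admitted by Theorem 1 of DS. Assumption 3 allows non-Gaussian, mutually dependent factors with different roots. For autoregressions with roots in $[0,1)$ and a zero or stationary start, it holds with $s^2$ proportional to a bound on the spectral densities of the innovations.

Assumptions 2, 4 and 5 are a version of the simulation design of DS with a common root. The unique minimal sufficient set is then $M_0=\{1,\dots,m\}$. Two scales are of interest. One is $\sigma^2=1$, which is how we read their simulations (see Section 3). The other is $\sigma^2=1/(1-\rho^2)$, the fixed innovation variance of their theory.

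Define the effective sample size, in the manner of Bartlett (1935), and the function $r$ by

$$T_e=T\,\frac{1-\rho^2}{1+\rho^2},\qquad r(n)=\sigma^2\left(\sqrt{1+\frac{n^2}{T_e^2}}-\frac n{T_e}\right). \tag{2.2}$$

Then $T_e\asymp T^{1-\tau}$, and $T_e\sim gT^{1-\tau}$ if $\tau>0$. Let $T\hat r_j$ be the residual sum of squares from regressing the $j$-th factor on all the others.

**Proposition 1.** *Under Assumption 4 with $m=o(T)$, we have $\max_{j\le m}|\hat r_j/r(m)-1|\to_p0$. Moreover, $\lambda_{\min}(F'F/T)\ge c\,r(m)$ w.p.a.1.*

***Proof:*** *Section 5.2.*

For fixed $m$, $r(m)\sim\sigma^2$, so the effect is invisible in the asymptotics of DS. At $m=T_e$, only $\sqrt2-1\approx41\%$ of a factor remains unexplained. For larger $m$, the share decays like $T_e/(2m)$. The next result shows that the consequence for IC is not special to Gaussian factors.

**Theorem 1.** *Under Assumptions 1–3,*

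$$|\widehat M|=O_p\left(1+\sqrt{\frac{ms^2T}{kp}}+\frac{m\delta}{p}\right).$$

*In particular, if $m\to\infty$ and $s^2T/(mkp)\to0$, then $|\widehat M|/m\to_p0$.*

***Proof:*** *Section 5.3.*

With innovation variance of order $T^{-\tau}$ and $m\to\infty$, IC thus selects a vanishing fraction of the required CAs once $mkp/T^{1-\tau}\to\infty$. Theorem 2 shows that this order is sharp and supplies the constants. Let

$$\Lambda=\frac{\ln\{1+\omega\,r(m)\}}{kp}. \tag{2.3}$$

**Theorem 2.** *Under Assumptions 1, 2, 4 and 5:*

*(a) If $\liminf\Lambda>1$, then $P(\widehat M=M_0)\to1$.*

*(b) If $\limsup\Lambda<1$, then $P(\widehat M\supseteq M_0)\to0$. The selected CAs therefore violate the rank condition w.p.a.1.*

*(c) If $\limsup\Lambda<1$ and $kp\to0$, then $|\widehat M|/n_*\to_p1$, where*

$$n_*:=m\sqrt\Lambda\sim\sqrt{\frac{\omega\sigma^2T_e\,m}{2kp}}.$$

***Proof:*** *Section 5.4.*

To illustrate, let $N=T$, $k=2m$, $p=p_1$ and $\sigma^2=1$. For $\tau=0$, the threshold is $m\sim T\ln(1+\omega)/(4\ln T)$. For $\tau\in(0,1)$, it falls to

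$$m_*=\sqrt{\frac{\omega g\,T^{2-\tau}}{8\ln T}}. \tag{2.4}$$

For any fixed $\varepsilon>0$, IC is consistent if $m\le(1-\varepsilon)m_*$. If $(1+\varepsilon)m_*\le m=o(T/\ln T)$, it selects $m_*(1+o_p(1))$ CAs. In that range, the number it reports does not depend, to first order, on the true number of factors.

We next ask how far any method could go. Let $B=N\Sigma(I_T+N\Sigma)^{-1}$ and $D=\operatorname{tr}B^2$. Lemma 2 below gives

$$D\sim T\,\frac{1+w}{(1+2w)^{3/2}},\qquad w=\frac{T}{N\sigma^2T_e}. \tag{2.5}$$

Let $\mathcal P_m$ be the set of laws of (1.1) with $m$ factors that satisfy Assumptions 2 and 4 with $\Omega=I_N$ and $\bar\Gamma\bar\Gamma'=I_m$. The matrix $\Sigma$ is known, and Assumption 1 is not imposed.

**Theorem 3.** *(a) Let $D+2<m\le k$. For every estimator of the number of factors based on the whole panel, the supremum of its error probability over $\mathcal P_{m-1}\cup\mathcal P_m$ is at least*

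$$\left(3+\sqrt{\frac{m-1}{m-2-D}}\right)^{-1}.$$

*Hence no estimator is uniformly consistent if $\liminf m/D>1$.*

*(b) Fix $\varepsilon\in(0,1)$, and suppose that $1\le m\le k\le(1-\varepsilon)D$ and $k-m=o(D)$. Let $\widehat m$ be the number of eigenvalues of $N\bar X'B\bar X$ that exceed $\operatorname{tr}B-k+\varepsilon^2D/8$. Then $P(\widehat m=m)\to1$ uniformly over $\mathcal P_m$.*

***Proof:*** *Section 5.5.*

For $\sigma^2=1$, we have $D\sim T$ if $N/T^\tau\to\infty$, and $D\sim\sqrt{gNT^{2-\tau}/8}$ if $N/T^\tau\to0$. Persistence therefore limits every method in sufficiently long and narrow panels. Under Assumption 1, however, $k=o(D)$. With $\Omega=I_N$, part (b) then counts the factors correctly throughout the region where Theorem 2 shows that IC fails.

**Remark 1.** *Let $\sigma^2=1$ in Theorem 2. Since $r(m)\asymp(1+m/T_e)^{-1}$, some penalty with $p/\delta\to\infty$ makes IC consistent if and only if $km=o(T^{1-\tau}\min(N,T))$.*

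**Remark 2.** *With unit innovation variance, $r(m)\asymp\min(T^\tau,T/m)$. The term $\tau\ln T$ that DS obtain for one omitted CA is then capped at $\ln(T/m)$. On this scale, persistence does not lower the threshold below its stationary level. The polynomial loss in (2.4) arises when the variance of the factors is held fixed.*

**Remark 3.** *The estimator in Theorem 3(b) uses $\Sigma$ and the error variance, and it estimates only the number of factors. Its role is to show that part (a) is sharp. We do not treat the boundary cases $\Lambda\to1$ and $m\sim D$, or the criterion of Margaritella and Westerlund (2023).*

## 3 Comparison with the Simulation Study of DS

We run no new simulations. Instead, we evaluate (2.3) at the design of DS, where $m=4$ and $k=8$. We take $\omega=2$, and we set $g=1$, the mean of their random coefficients. We read the scale $(1-\rho^2)^{1/2}$ of their innovations as a standard deviation, so that $\sigma^2=1$.

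| $N=T$ | $\tau=0$ | $\tau=0.4$ | $\tau=0.9$ |
|---|---|---|---|
| 50 | 1.02 (36.4) | 0.86 (3.5) | 0.30 (0.0) |
| 100 | 1.71 (99.9) | 1.52 (56.3) | 0.52 (1.7) |
| 200 | 2.95 (100) | 2.71 (100) | 0.93 (60.2) |
| 300 | 4.08 (100) | 3.81 (100) | 1.32 (94.4) |
| 500 | 6.19 (100) | 5.88 (100) | 2.08 (99.5) |

*Table 1: $\Lambda$ with $p=p_1$. In parentheses is the percentage of correct selections by the criterion of DVS, from Table 1 of DS.*

Success is at most 3.5% when $\Lambda<0.9$ and at least 99.5% when $\Lambda>1.7$. For $\tau=0.9$, $\Lambda$ crosses one between $N=T=200$ and $300$, close to the sample size that DS recommend. This comparison is only illustrative. The value $m=4$ is small, their roots are heterogeneous, and the agreement is looser when $N\ne T$.

## 4 Conclusion

Selection of CAs by IC can accommodate only a limited number of persistent factors. In the Gaussian design, the limit is where $\ln\{1+\omega r(m)\}$ equals the penalty per CA. With unit-variance factors and $N=T$, persistence lowers this limit polynomially, while the limit for all methods remains asymptotic to $T$. Recommendations on sample size should therefore depend on the number of factors as well as on their persistence.

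## 5 Supplement

This Supplement contains the auxiliary results and all proofs. Below, $\xi,\xi^*$ and $Z$ are independent vectors and matrices with independent standard normal entries. We use five known facts. The first three can be found in Vershynin (2018).

- **(F1)** For symmetric $A$ and $y>0$, $|\xi'A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt y+\|A\|y)$ with probability at least $1-2e^{-y}$.
- **(F2)** A 1-Lipschitz function of $Z$ differs from its median by more than $y$ with probability at most $2e^{-cy^2}$.
- **(F3)** If $Z$ has $n$ columns and $\Theta\succeq0$, then $E\|\Theta^{1/2}Z\|\le C(\sqrt{\operatorname{tr}\Theta}+\sqrt{n\|\Theta\|})$.
- **(F4)** For compact $\mathcal Y$ and real $b$,
$$P\Big(\min_{\|a\|=1}\max_{y\in\mathcal Y}y'Za<b\Big)\le2P\Big(\min_{\|a\|=1}\max_{y\in\mathcal Y}\{\xi'y+\|y\|a'\xi^*\}\le b\Big).$$
This is the inequality of Gordon (1988), in the form of Theorem II.1(i) of Thrampoulidis et al. (2014).
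- **(F5)** Every matrix has a set of at most $2n$ columns such that projection onto their span leaves a squared Frobenius error at most twice that of the best rank-$n$ approximation (Guruswami and Sinop, 2012, Theorem 1.1).

### 5.1 Auxiliary Results

Let $V[a]=[V_1a,\dots,V_Na]$ and $G_M=(NT)^{-1}\sum_iV_i'R_MV_i$.

**Lemma 1.** *Under Assumptions 1 and 2, $\max_M\|G_M-I_k\|=o_p(1)$. Moreover, w.p.a.1 and for all $M,M'$,*

$$\sup_{\|a\|=1}\|V[a]\|^2\le CNT\delta,\qquad |\ln\det G_M-\ln\det G_{M'}|\le Ck\delta\,|M\triangle M'|. \tag{A.1}$$

*On the same event, $\|N^{-1}\sum_ib_iV_i\|^2\le CT\delta$ whenever $\sum_ib_i^2=O(N)$.*

**Proof.** For unit vectors $u,a,b$, the variable $u'V[a]b$ is normal with variance at most $C$. The supremum of this trilinear form is at most four times its maximum over $1/4$-nets of sizes $9^T$, $9^k$ and $9^N$. A union bound shows that its square is at most $C(N+T+k)\le CNT\delta$ w.p.a.1. The bound for weighted averages follows because $\sum_ib_iV_ia=V[a]b$.

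On this event, every projection $P$ of rank $n$, random or not, satisfies $\|(NT)^{-1}\sum_iV_i'PV_i\|\le Cn\delta$. Also, $E\|G_\emptyset-I_k\|_F^2\le Ck^2/(NT)\to0$. Together these give the first claim. Adding one index changes $R_M$ by a projection of rank at most one. It therefore changes $G_M$ by at most $C\delta$ in norm, and $\ln\det G_M$ by at most $Ck\delta$. ∎

For $\Theta\succeq0$, put $d_\Theta(x)=\operatorname{tr}\Theta(\Theta+xI)^{-1}$ for $x>0$, and let $\kappa_\Theta$ be the inverse of this decreasing function. We drop the subscript when $\Theta=\Sigma$.

**Lemma 2.** *Under Assumption 4, with $h=T/T_e$ and $u=x/\sigma^2$,*

$$\left|d(x)-\frac{T}{(1+2hu+u^2)^{1/2}}\right|\le4,\qquad \left|\operatorname{tr}\Sigma^2(\Sigma+xI)^{-2}-\frac{T(1+hu)}{(1+2hu+u^2)^{3/2}}\right|\le4.$$

*Consequently, if $n\to\infty$, $n=o(T)$ and $n'\sim n$, then*

$$n\kappa(n)\sim Tr(n),\qquad \kappa(n')\sim\kappa(n),\qquad \kappa(2n)\ge c\,\kappa(n). \tag{A.2}$$

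*Also, (2.5) holds, $D\ge c\sqrt T$, and $\operatorname{tr}B\le3D$ eventually.*

**Proof.** The matrix $\sigma^2(1-\rho^2)\Sigma^{-1}$ differs only in its four corners from the circulant with eigenvalues $|1-\rho e^{2\pi\mathrm it/T}|^2$. This perturbation has rank at most two. It therefore changes the trace of a monotone $[0,1]$-valued function of the matrix by at most two. Replacing the resulting sum by an integral costs at most two more, since the integrand has total variation at most two. Now

$$\frac1{2\pi}\int_0^{2\pi}\left(1+\frac{u|1-\rho e^{\mathrm i\vartheta}|^2}{1-\rho^2}\right)^{-1}d\vartheta=(1+2hu+u^2)^{-1/2}.$$

Multiplying by $u$ and differentiating in $u$ gives the integral of the square. This proves both bounds.

Solving $T(1+2hu+u^2)^{-1/2}=n$ gives

$$\frac{nu}{T}=\frac{1-n^2/T^2}{\sqrt{1+n^2/T_e^2-n^2/T^2}+n/T_e}\sim\frac{r(n)}{\sigma^2}.$$

The value $\kappa(n)/\sigma^2$ lies between the solutions for $n+4$ and $n-4$. Since $r(n)$ decreases and $nr(n)$ increases, (A.2) follows. For the last claims take $x=1/N$, so that $u\to0$ and $hu=w$. ∎

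**Lemma 3.** *Let $W=\Theta^{1/2}Z$ be $T\times n$, where $\Theta=\operatorname{diag}(\theta_t)\succ0$ and $Z$ has rows $z_t'$. Put $S=W'W$ and $S_t=S-\theta_tz_tz_t'$. Each statement below holds with probability at least $1-CT^{-3}$.*

*(a) For any given $x>0$,*

$$\min_t\lambda_{\min}(S_t)\ge x\left[d_\Theta(x)-n-C\sqrt{(d_\Theta(x)+n)\ln T}-C\ln T\right].$$

*(b) Suppose that this bound is at least $\zeta+\eta$, where $\zeta\ge0$ and $\eta>0$. Let $q_t=z_t'(S_t-\zeta I)^{-1}z_t$ and $\bar q=\operatorname{tr}(S-\zeta I)^{-1}$. Then*

$$\max_t|q_t-\bar q|\le C\,\frac{\sqrt{n\ln T}+\ln T}{\eta},\qquad \sum_t\frac{\theta_tq_t}{1+\theta_tq_t}=n+\zeta\bar q. \tag{A.3}$$

*(c) Suppose that $n/\ln T\to\infty$, $2n<T$ and $\kappa_\Theta(2n)\ge c\kappa_\Theta(n)$. Then $\lambda_{\min}(S)\ge cn\kappa_\Theta(n)$. The residual sum of squares of every column of $W$ on the others is $n\kappa_\Theta(n)\{1+O(\sqrt{\ln T/n})\}$.*

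By rotation, part (c) also holds for non-diagonal $\Theta$.

**Proof.** (a) Apply (F4) with $\mathcal Y=\{\Theta^{1/2}u:\|u\|\le1\}$. The min-max on the left is $\lambda_{\min}(S)^{1/2}$. The one on the right is at least $Y=\max_{y\in\mathcal Y}(\xi'y-\|y\|\|\xi^*\|)$.

Let $a_j=\sum_t\{\theta_t/(\theta_t+x)\}^j\xi_t^2$ for $j=1,2$, and choose the unit vector $u$ proportional to $(\Theta+xI)^{-1}\Theta^{1/2}\xi$. If $a_1>\|\xi^*\|^2$, then $Y>0$ and

$$Y^2\ge\frac{x\,(a_1-\sqrt{a_2}\,\|\xi^*\|)^2}{a_1-a_2}\ge x\,(a_1-\|\xi^*\|^2).$$

The last inequality rearranges to $a_1(\sqrt{a_2}-\|\xi^*\|)^2\ge0$. Applying (F1) to $a_1$ and $\|\xi^*\|^2$ gives the stated bound for $S$ with probability $1-CT^{-4}$. The same argument applies to $S_t$ after setting $\theta_t=0$, which lowers $d_\Theta$ by at most one. A union bound over $t$ completes the proof.

(b) Conditionally on $S_t$, apply (F1) to $q_t$. On the event in (a), $(S_t-\zeta I)^{-1}$ has spectral norm at most $1/\eta$ and Frobenius norm at most $\sqrt n/\eta$. By interlacing, its trace differs from $\bar q$ by at most $1/\eta$. This gives the first claim. The Sherman–Morrison formula gives

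$$[W(S-\zeta I)^{-1}W']_{tt}=\frac{\theta_tq_t}{1+\theta_tq_t}, \tag{A.4}$$

and summing over $t$ gives the second.

(c) Take $x=\kappa_\Theta(2n)$ in (a). This proves the eigenvalue bound and permits (b) with $\zeta=0$ and $\eta=cn\kappa_\Theta(n)$. The identity in (A.3) forces $\min_tq_t\le1/\kappa_\Theta(n)\le\max_tq_t$. Hence $\kappa_\Theta(n)\operatorname{tr}S^{-1}=1+O(\sqrt{\ln T/n})$.

The law of $S$ is orthogonally invariant, so $[S^{-1}]_{jj}$ is distributed as $\xi'S^{-1}\xi/\xi'\xi$. By (F1) and a union bound, $n\kappa_\Theta(n)[S^{-1}]_{jj}=1+O(\sqrt{\ln T/n})$ for all $j$. The residual sum of squares of column $j$ is $1/[S^{-1}]_{jj}$. ∎

### 5.2 Proof of Proposition 1

By passing to subsequences, it suffices to treat two cases. If $m>\ln^2T$, apply Lemma 3(c) and (A.2). If $m\le\ln^2T$, then $r(m)\sim\sigma^2$ and

$$E\left\|\frac{F'F}{T\sigma^2}-I_m\right\|_F^2\le\frac{2m^2\operatorname{tr}\Sigma^2}{T^2\sigma^4}\le\frac{2m^2}{T_e}\to0,$$

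which gives both claims. ∎

### 5.3 Proof of Theorem 1

For a unit vector $a$, let $\Gamma[a]=[\Gamma_1a,\dots,\Gamma_Na]$, and let $\Pi_a$ project onto its row space. Then

$$NT\,a'\bar Q_Ma=\|R_MV[a](I-\Pi_a)\|_F^2+\|R_M(F\Gamma[a]+V[a]\Pi_a)\|_F^2.$$

Since $\Pi_a$ has rank at most $m$, (A.1) gives $\|V[a]\Pi_a\|_F^2\le CmNT\delta$. Hence, w.p.a.1 and for all $M$,

$$G_M-Cm\delta I\preceq\bar Q_M\preceq G_\emptyset+Cm\delta I+\frac2{NT}\sum_i\Gamma_i'F'R_MF\Gamma_i.$$

By Lemma 1 and Assumption 3,

$$-Ck\delta(m+|M|)\le\ln\det\bar Q_M-\ln\det G_\emptyset\le Ckm\delta+C\|R_MF\|_F^2/T. \tag{A.5}$$

Let $n=\lceil\sqrt{ms^2T/(kp)}\rceil$. If $n\ge k$, there is nothing to prove. Otherwise, split time into $n$ consecutive blocks of length at most $\lceil T/n\rceil$, and replace each row of $F$ by the first row of its block. The resulting matrix $F^{(n)}$ has rank at most $n$, and $E\|F-F^{(n)}\|_F^2\le ms^2T^2/n$. Since $\|\bar\Gamma\|\le C$ and $\|\bar V\|_F^2\le CTk\delta$ w.p.a.1,

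$$\|\bar X-F^{(n)}\bar\Gamma\|_F^2/T=O_p(ms^2T/n+k\delta).$$

By (F5), some $M$ with $|M|\le2n$ has $\|R_M\bar X\|_F^2/T$ of this order. The same holds for $\|R_MF\|_F^2/T$, because $\bar\Gamma\bar\Gamma'\succeq cI$ and $F\bar\Gamma=\bar X-\bar V$. Inserting (A.5) into $\mathrm{IC}(\widehat M)\le\mathrm{IC}(M)$ yields

$$(kp-Ck\delta)|\widehat M|\le2nkp+O_p(ms^2T/n+km\delta).$$

The result follows because $\delta=o(p)$. ∎

### 5.4 Proof of Theorem 2

For $J\subseteq M_0$, let $F_J$ collect the corresponding factors, and define

$$\Phi_J=(F_J'F_J)^{-1}F_J'F,\qquad A_J=\frac{(F-F_J\Phi_J)'(F-F_J\Phi_J)}{T},\qquad L(J)=\ln\det(I_m+\omega A_J).$$

The function $L$ is non-negative, decreases as $J$ grows, and vanishes at $M_0$. For $j\notin J$, the $j$-th column of $\Phi_J$ is a regression coefficient whose residual sum of squares is $T[A_J]_{jj}$. Therefore

$$\|\Phi_J\|_F^2\le|J|+\sum_{j\in M_0\setminus J}\frac{T[A_J]_{jj}}{\lambda_{\min}(F_{J\cup\{j\}}'F_{J\cup\{j\}})}. \tag{A.6}$$

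**Lemma 4.** *Under the assumptions of Theorem 2, uniformly in $M$ and in $J\subseteq M_0$,*

$$\ln\det\bar Q_M\ge\ln\det G_M+(1-o_p(1))L(M\cap M_0)-o_p(kp), \tag{A.7}$$

$$\ln\det\bar Q_J\le\ln\det G_J+(1+o_p(1))L(J)+o_p(p)\,(k+\|\Phi_J\|_F^2). \tag{A.8}$$

**Proof.** Choose $\epsilon\to0$ with $\delta/\epsilon=o(\min(p,1))$. Let $F_0=[F,0]$, $\bar V_\psi=N^{-1}\sum_i\psi_iV_i$ and $A_M^*=F'R_MF/T$. Then

$$\bar Q_M=G_M+\omega\operatorname{diag}(A_M^*,0)+T^{-1}(F_0'R_M\bar V_\psi+\bar V_\psi'R_MF_0).$$

By Lemma 1 and Young's inequality, the last term lies between $\pm\{\epsilon\omega\operatorname{diag}(A_M^*,0)+C\delta\epsilon^{-1}I\}$. For $A\succeq0$ and $\alpha>0$, concavity places $\ln\det(I+\alpha A)$ between $\min(1,\alpha)$ and $\max(1,\alpha)$ times $\ln\det(I+A)$. Since $\max_M\|G_M-I\|=o_p(1)$, we obtain

$$\ln\det\bar Q_M=\ln\det G_M+(1+o_p(1))\ln\det(I+\omega A_M^*)+O_p(k\delta/\epsilon).$$

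It remains to compare $A^*$ with $A$.

Let $P_F$ and $P_{\bar V}$ project onto the column spaces of $F$ and $\bar V$. The matrix $\bar V$ is a scalar multiple of a $T\times k$ matrix $Z$ that is independent of $F$. By (F3) and Lemma 3(a),

$$\|P_{\bar V}P_F\|^2\le\|P_FZ\|^2/\lambda_{\min}(Z'Z)=O_p(k/T)=o_p(1).$$

Hence, with $J=M\cap M_0$ and for all $a$,

$$T\,a'A_M^*a\ge\min_b\|(I-P_{\bar V})(Fa-F_Jb)\|^2\ge(1-o_p(1))\,T\,a'A_Ja.$$

This proves (A.7). For (A.8), note that $TA_J^*$ is dominated by the Gram matrix of $F-\bar X_J\Phi_J=(F-F_J\Phi_J)-\bar V_J\Phi_J$. Thus $A_J^*\preceq(1+\epsilon)A_J+C\delta\epsilon^{-1}\Phi_J'\Phi_J$. The last term raises the log-determinant by at most $\omega$ times its trace. ∎

#### 5.4.1 Parts (a) and (b)

Write the determinant in $L(J)$ as a product of Cholesky pivots. The pivot for $j\notin J$ minimizes $a'(I+\omega A_J)a$ over a set of vectors with $a_j=1$, so it is at least $1+\omega\hat r_j$. The other pivots equal one. By Proposition 1, uniformly in $J$,

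$$L(J)\ge(1-o_p(1))\,|M_0\setminus J|\,kp\,\Lambda.$$

Use (A.7) for $M$, (A.8) for $M_0$, where $\Phi_{M_0}=I_m$, and (A.1). Uniformly in $M\ne M_0$,

$$\frac{\mathrm{IC}(M)-\mathrm{IC}(M_0)}{kp}\ge|M_0\setminus M|\{(1-o_p(1))\Lambda-1\}+|M\setminus M_0|-o_p(1)|M\triangle M_0|. \tag{A.9}$$

If $\liminf\Lambda>1$, the right side is positive for all $M\ne M_0$ w.p.a.1. This proves (a).

For any $\Lambda$, (A.9) shows that w.p.a.1 every strict superset of $M_0$ has a larger IC than $M_0$. Now take $J=M_0\setminus\{m\}$. Then $L(J)=\ln(1+\omega\hat r_m)$, and (A.6) with Proposition 1 gives $\|\Phi_J\|_F^2\le m+O_p(1)$. By (A.1), (A.7) and (A.8),

$$\mathrm{IC}(J)-\mathrm{IC}(M_0)\le kp\,\{(1+o_p(1))\Lambda-1+o_p(1)\}.$$

This is negative w.p.a.1 if $\limsup\Lambda<1$, which proves (b). ∎

#### 5.4.2 Part (c)

Here $r(m)\to0$. Since $\sigma^2\ge1$, we have $m/T_e\to\infty$ and $\Lambda\sim\omega\sigma^2T_e/(2mkp)$. This gives the stated form of $n_*$, and also

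$$m\ge n_*\ge n_*^2/m\gg T_e\gg\ln T.$$

By (A.2), for $cn_*\le\nu\le Cm$,

$$\frac{\omega\kappa(\nu)}T\sim\frac{kp\,n_*^2}{m\nu^2}. \tag{A.10}$$

Put $\ell(n)=kp\,n_*^2(1/n-1/m)$. We first show that searching over exponentially many subsets cannot reduce $L$ below $\ell$ to first order.

**Lemma 5.** *Under the conditions of part (c), if $n\le m$ is deterministic and $n\asymp n_*$, then $\min_{|J|=n}L(J)\ge\ell(n)-o_p(kp\,n_*)$.*

**Proof.** Choose $K\to\infty$ so slowly that $Kkp\to0$ and $K^2m\ln T/n^2\to0$. Write $F=\Sigma^{1/2}Z$. Obtain $\tilde\Sigma$ by capping the eigenvalues of $\Sigma$ at $K\kappa(n)$, and let $\tilde F=\tilde\Sigma^{1/2}Z$. Tildes mark quantities computed from $\tilde\Sigma$ or $\tilde F$. Since $\tilde F'\tilde F\preceq F'F$, we have $\tilde A_J\preceq A_J$.

For $x\le\kappa(n)$, we have $\frac K{K+1}d(x)\le\tilde d(x)\le d(x)$. By (A.2), $\tilde\kappa(\nu)\sim\kappa(\nu)$ for $n\le\nu\le2m$. Also, $\operatorname{tr}\tilde\Sigma\le(K+1)\kappa(n)\,\tilde d(\kappa(n))\le(K+1)n\kappa(n)$. By (F2), (F3) and Lemma 3(c), w.p.a.1,

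$$cm\kappa(m)I\preceq\tilde F'\tilde F\preceq CKm\kappa(n)I. \tag{A.11}$$

Together with (A.10), this event has two consequences for all $J$ at once. First, $\|\tilde A_J\|\le CKkp\to0$, so $L(J)\ge(1-o(1))\,\omega\operatorname{tr}\tilde A_J$. Second, the coefficient matrix from regressing $\tilde F_{M_0\setminus J}$ on $\tilde F_J$ has squared norm at most $\varrho:=CKm^2/n^2$. Hence $T\operatorname{tr}\tilde A_J=\varphi_J(Z)^2$, where

$$\varphi_J(Z)=\min_{\|\Phi\|^2\le\varrho}\|\tilde\Sigma^{1/2}(Z_{M_0\setminus J}-Z_J\Phi)\|_F.$$

Each $\varphi_J$ is Lipschitz on the whole space, with squared constant at most $K\kappa(n)(1+\varrho)$. For $|J|=n$, all $\varphi_J$ have the same law. Let $\mu$ be its median. By (F2) and a union bound over at most $m^n$ sets,

$$\max_{|J|=n}|\varphi_J-\mu|^2=O_p\big(K\kappa(n)\varrho\,n\ln T\big)=o_p\big(mn\kappa(n)\big).$$

For one fixed $J$, apply Lemma 3(c) to each $\tilde F_{J\cup\{j\}}$. With (A.11), this gives $\mu^2=(1+o(1))(m-n)n\kappa(n)$. Multiplying by $\omega/T$ and using (A.10) completes the proof. ∎

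Now take $J=\{1,\dots,\lceil n_*\rceil\}$ and apply Lemma 3(c) to each $F_{J\cup\{j\}}$. By (A.6), $\|\Phi_J\|_F^2=O_p(m)$. By (A.10), $L(J)\le\omega\operatorname{tr}A_J=(1+o_p(1))\ell(n_*)$. Thus (A.1) and (A.8) give

$$\mathrm{IC}(\widehat M)-\ln\det G_\emptyset\le kp\,n_*\{2-n_*/m+o_p(1)\}. \tag{A.12}$$

In the other direction, (A.1) and (A.7) give

$$\mathrm{IC}(\widehat M)-\ln\det G_\emptyset\ge(1-o_p(1))\{L(\widehat M\cap M_0)+kp|\widehat M|\}-o_p(kp). \tag{A.13}$$

Hence $y:=|\widehat M|/n_*\le3$ w.p.a.1.

Fix $\varepsilon>0$, and apply Lemma 5 at the finitely many sizes $\min(m,\lceil j\varepsilon n_*/2\rceil)$ with $1\le j\le\lceil6/\varepsilon\rceil$. The set $\widehat M\cap M_0$ can be enlarged to one of these sizes by adding at most $\varepsilon n_*$ indices, which can only lower $L$. Therefore

$$L(\widehat M\cap M_0)\ge kp\,n_*\{(y+\varepsilon)^{-1}-n_*/m-o_p(1)\}.$$

Combining this with (A.12) and (A.13) yields $y+(y+\varepsilon)^{-1}\le2+o_p(1)$. Equivalently, $(y+\varepsilon-1)^2/(y+\varepsilon)\le\varepsilon+o_p(1)$. Since $\varepsilon$ is arbitrary, $y\to_p1$. ∎

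### 5.5 Proof of Theorem 3

Rotate the time axis so that $\Theta=N\Sigma=\operatorname{diag}(\theta_t)$. Then $B=\operatorname{diag}(\beta_t)$ with $\beta_t=\theta_t/(1+\theta_t)$, and $D=\sum_t\beta_t^2$.

#### 5.5.1 Part (a)

Let $P\in\mathcal P_m$ have $\Gamma_i=[I_m,0]$. For a unit vector $a\in\mathbb R^m$, let $P_a\in\mathcal P_{m-1}$ have $\Gamma_i=[O_a,0]$, where the rows of $O_a$ form an orthonormal basis of $a^\perp$. The deviations $X_i-\bar X$ and the last $k-m$ CAs are independent of the first $m$ CAs, and have the same law in all these models.

Consider the first $m$ columns of $\sqrt N\bar X$, with row $t$ divided by $\sqrt{1+\theta_t}$. The rows are independent. They are $N(0,I_m)$ under $P$ and $N(0,I_m-\beta_taa')$ under $P_a$.

Let $\bar P$ be the mixture of the $P_a$ over uniform $a$, and let $\mathcal L=d\bar P/dP$. For independent uniform $a$ and $\tilde a$, the variable $U=(a'\tilde a)^2$ is $\mathrm{Beta}(\frac12,\frac{m-1}2)$. A Gaussian integral and the inequality $1-bU\ge(1-U)^b$ for $b\in[0,1]$ give

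$$E_P\mathcal L^2=E\prod_t(1-\beta_t^2U)^{-1/2}\le E(1-U)^{-D/2}=\frac{\gamma(\frac{m-1}2)}{\gamma(\frac{m-1-D}2)}.$$

Here $\gamma(x)=\Gamma(x+\frac12)/\Gamma(x)$ is a ratio of Euler gamma functions. Log-convexity gives $\sqrt{x-1/2}\le\gamma(x)\le\sqrt x$. Hence $E_P\mathcal L^2\le\chi:=\sqrt{(m-1)/(m-2-D)}$.

Let $e$ be the maximal error probability of an estimator. We may assume that $e\le1/2$. If $\mathcal E$ is the event that the estimate differs from $m$, then $P(\mathcal E)\le e$ and $\bar P(\mathcal E)\ge1-e$. By the Cauchy–Schwarz inequality,

$$(1-2e)^2\le\operatorname{Cov}_P(\mathcal L,1_{\mathcal E})^2\le(\chi-1)\,e(1-e).$$

Thus $1\le(\chi+3)\,e(1-e)$, and $e\ge1/(\chi+3)$. ∎

#### 5.5.2 Part (b)

Complete the rows of $\bar\Gamma$ to an orthonormal basis of $\mathbb R^k$. In this basis, $N\bar X'B\bar X$ is the Gram matrix of $[W,B^{1/2}Z_0]$. Here $W$ is as in Lemma 3 with $n=m$, and $Z_0$ is an independent $T\times(k-m)$ standard normal matrix. This law does not depend on the loadings, which gives uniformity.

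Let $\zeta=\operatorname{tr}B-k+\varepsilon^2D/8$, so that $0<\zeta\le4D$ eventually. Put $\phi(x)=x\{d_\Theta(x)-m\}$ and $x_0=1+\varepsilon/2$. For $x\ge1$,

$$\phi'(x)=\sum_t\frac{\theta_t^2}{(\theta_t+x)^2}-m\ge\frac D{x^2}-(1-\varepsilon)D.$$

Integration gives $\phi(x_0)-\phi(1)\ge\varepsilon^2D/4$. Since $\phi(1)=\operatorname{tr}B-m$,

$$\Delta:=\zeta-\phi(1)=\varepsilon^2D/8-o(D),\qquad \phi(x_0)-\zeta\ge\varepsilon^2D/8.$$

Apply Lemma 3(a) at $x_0$, and Lemma 3(b) with $\eta=\varepsilon^2D/10$. Then w.p.a.1, $S\succeq(\zeta+\eta)I$ and $\max_t|q_t-\bar q|=o(1)$.

By additivity of inertia, exactly $m$ eigenvalues exceed $\zeta$ if the Schur complement $Z_0'HZ_0-\zeta I$ is negative definite, where

$$H=B^{1/2}\{I-W(S-\zeta I)^{-1}W'\}B^{1/2}.$$

The matrix in braces has norm at most $\max(1,\zeta/\eta)\le C$. Hence $\|H\|\le C$ and $\|H\|_F^2\le CD$. Conditionally on $W$, (F1) and a $1/4$-net give

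$$\|Z_0'HZ_0-(\operatorname{tr}H)I\|=O_p\left(\sqrt{D(k-m+1)}+k-m+1\right)=o_p(D).$$

It remains to show that $\operatorname{tr}H\le\zeta-\Delta+o(D)$. By (A.4), $\operatorname{tr}H=\sum_t\beta_t/(1+\theta_tq_t)\le3D$. We use the identity

$$\frac{\beta_t(1-q)}{1+\theta_tq}=\beta_t-\frac{\theta_tq}{1+\theta_tq},\qquad q\ge0. \tag{A.14}$$

Suppose first that $\bar q<1$. Sum (A.14) with $q=q_t$ and use (A.3) to obtain

$$(1-\bar q)\operatorname{tr}H=\phi(1)-\zeta\bar q+o(D).$$

Thus $(1-\bar q)(\operatorname{tr}H-\zeta)=-\Delta+o(D)$. The claim follows because the right side is negative and $0<1-\bar q\le1$.

Suppose next that $\bar q\ge1$. Then eventually $q_t\ge1/x_0$ for all $t$. Summing (A.14) with $q=1/x_0$ gives

$$(1-x_0^{-1})\operatorname{tr}H\le\phi(1)-x_0^{-1}\phi(x_0)\le(1-x_0^{-1})\phi(1).$$

Hence $\operatorname{tr}H\le\phi(1)=\zeta-\Delta$. ∎
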